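# Optimal Rates for Arbitrary-Block Gradient Methods on Weak Polyak-Łojasiewicz Functions without Bounded Level Sets

Claude

*Autonomous unpublished manuscript*

**Abstract.** Csiba and Richtárik showed that block gradient methods minimize a smooth function satisfying the weak Polyak-Łojasiewicz inequality in $O(1/\epsilon)$ iterations, provided that the initial level set is bounded. We remove this assumption and determine the cost of removing it. If the gradient is $\ell$-Lipschitz, the inequality has parameter $\mu$, the initial distance is at most $r$ and the initial gap is at most $\Delta$, then the first-order oracle complexity is
$$\Theta\Big(\frac{\ell r^2}{\sqrt\mu\,\epsilon}\Big(\frac{\Delta}{\epsilon}\Big)^{2/\sqrt\mu}\Big)$$
for $2\epsilon\le\Delta\le \ell r^2/4050$. The implied constants are absolute, and the lower bound covers randomized methods. The upper bound comes from adding a vanishing anchor to the arbitrary-block method. It extends to the proximal setting and to every block rule with a positive proportion bound. We also show that the original method converges polynomially without bounded level sets, but that with greedy blocks its complexity exponent grows like the square root of the dimension.

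## 1 Introduction

Many guarantees for gradient methods survive when convexity is replaced by an inequality between the gradient and the optimality gap. Let $f:\mathbb R^n\to\mathbb R$ have a Lipschitz gradient and a minimizer $x^*$, and let $\xi(x)=f(x)-f(x^*)$. The Polyak-Łojasiewicz (PL) inequality replaces strong convexity in this way [13, 8]. As a replacement for plain convexity, Csiba and Richtárik [4] proposed the *weak PL inequality*
$$\|\nabla f(x)\|\,\|x-x^*\|\ \ge\ \sqrt\mu\,\xi(x),\qquad x\in\mathbb R^n. \tag{1}$$
Convex functions satisfy (1) with $\mu=1$.

Their main theorem for this class says that block gradient descent reaches expected gap $\epsilon$ within
$$\frac{2R^2}{\mu c\,\epsilon}\quad\text{iterations},\qquad R:=\sup\{\|x-x^*\|:\ \xi(x)\le\xi(x^0)\}. \tag{2}$$
Here $c$ measures the quality of the block selection rule.

The radius $R$ is not controlled by the smoothness, by $\mu$, or by $\|x^0-x^*\|$. It is infinite whenever the set of minimizers is unbounded. For gradient descent, [4] also gives a bound in terms of the distances $\|x^k-x^*\|$. Inserting the elementary estimate $\|x^k-x^0\|^2=O(k)$ into it yields only a rate $O(1/\log k)$. We ask what (1) guarantees on its own.

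### 1.1 Contributions

1. **Arbitrary blocks without bounded level sets.** An anchored version of the method of [4] needs $O(\epsilon^{-1-2/\sqrt\mu})$ iterations for every block rule with $c>0$, also for composite problems (Theorem 6). It needs no knowledge of $\mu$, $r$ or $\Delta$. When $R<\infty$, the same run also satisfies (2), up to an absolute constant and a lower-order term.
2. **A matching lower bound.** With full gradients, this guarantee is optimal among all randomized methods, simultaneously in $\ell,r,\Delta,\epsilon$ and $\mu$ (Theorem 1). For $\mu=1$ the complexity is $\Theta(\ell r^2\Delta^2/\epsilon^3)$.
3. **The original method.** Without the anchor, convergence is still polynomial (Theorem 7). The exponent then depends on the rule, and greedy selection can be far slower than uniform selection (Theorem 8). The bounds of [4] do not show this separation.

| method | upper bound | lower bound |
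|---|---|---|
| best first-order method | $1+2/\sqrt\mu$ | $1+2/\sqrt\mu$ |
| anchored, any rule with $c>0$ | $1+2/\sqrt\mu$ | |
| original, uniform blocks | $1+4/\sqrt\mu$ | |
| original, greedy blocks of size $\tau$ | $1+4\sqrt{n/(\tau\mu)}$ | $1+2\sqrt{(n-\tau-2)/(\tau\mu)}$ |

*Table 1. Exponent of $1/\epsilon$ in the complexity, with no assumption on level sets. The last two rows use a scalar stepsize, and the last entry assumes $n\ge2\tau+2$.*

### 1.2 Outline

Section 2 treats full gradients and reviews earlier work. Section 3 sets up the composite block problem, and Section 4 states the convergence theorems. The longer proofs are in Appendix A. The constructions behind the lower bounds are in Appendix B.

### 1.3 Notation

Throughout, $a:=\sqrt\mu\in(0,2]$. The positive numbers $r$ and $\Delta$ are upper bounds on $\|x^0-x^*\|$ and $\xi(x^0)$. Vector norms are Euclidean, and $t_\pm=\max\{\pm t,0\}$. A function is *$\ell$-smooth* if its gradient is $\ell$-Lipschitz. For $S\subseteq\{1,\dots,n\}$, we write $x_S$ and $M_S$ for the subvector and the principal submatrix, and $M_{[S]}^{-1}$ for $M_S^{-1}$ padded with zeros.

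## 2 Gradient Descent

### 2.1 The origin of the exponent

Follow the curve of steepest descent from $x^0$ at unit speed. At arc length $s$, inequality (1) gives $\frac{d}{ds}\log\xi\le-a/(r+s)$. Hence the gap reaches $\epsilon$ within distance $r(\Delta/\epsilon)^{1/a}$ of $x^*$. This suggests that $r(\Delta/\epsilon)^{1/a}$ should play the role of $R$.

The same computation shows that $\mu\le4$ is no restriction. Along steepest ascent from a nonoptimal point, $\xi$ grows at least like $s^a$, while smoothness allows at most quadratic growth. A similar ascent argument appears in [11, Theorem 2.1].

### 2.2 Oracle complexity

Consider all $\ell$-smooth functions that satisfy (1), with $x^0=0$, $\|x^*\|\le r$ and $\xi(0)\le\Delta$. A method queries points adaptively, possibly at random, and receives values and gradients. Its output counts as its last query. Let $\mathcal N(\epsilon)$ be the least number of queries that suffices, in every dimension, to guarantee expected gap at most $\epsilon$ on this class.

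**Theorem 1.** *Let $0<\mu\le4$ and $0<2\epsilon\le\Delta\le\ell r^2/4050$. Then*
$$10^{-10}\,\mathcal C\ \le\ \mathcal N(\epsilon)\ \le\ 2401\,\mathcal C,\qquad \mathcal C:=\frac{\ell r^2}{\sqrt\mu\,\epsilon}\Big(\frac\Delta\epsilon\Big)^{2/\sqrt\mu}.$$
*The lower bound holds even if each query reveals the germ of $f$ at the query point. The upper bound is attained by $K=\lceil2400\,\mathcal C\rceil$ steps of*
$$x^k=x^{k-1}-\frac1{2\ell}\Big(\nabla f(x^{k-1})+\sigma_k(x^{k-1}-x^0)\Big),\qquad \sigma_k=\ell\min\Big\{1,\frac{4K}{k^2}\Big\}.$$

*Proof.* See Appendix A.3. ∎

Smoothness always gives $\xi(x^0)\le\ell r^2/2$, so the condition on $\Delta$ differs from the automatic one by an absolute factor. We have not optimized any constants.

### 2.3 Brief literature review

The weak PL class contains the star-convex and quasar-convex functions; see the recent survey [9]. Quasar-convex functions admit complexity $\widetilde O(\epsilon^{-1/2})$ in terms of the initial distance [7]. For convex problems and uniform sampling, coordinate descent also has bounds in the initial distance [12, 10]. Those proofs use the fact that $-\nabla f(x)$ makes an acute angle with $x^*-x$, which (1) does not provide.

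The closest lower bounds are those of Yue, Fang and Lin [15] for PL functions, and of Masiha, Kiyavash and Thiran [11]. The latter prove, among other results, that deterministic methods need $\Omega(\ell C^2/\epsilon)$ queries when $\xi\le C\|\nabla f\|$ on the initial level set. That inequality is what (1) implies when $R<\infty$. Our hard function contains a chain of products modeled on that of Carmon, Duchi, Hinder and Sidford [2]. The larger exponent comes from combining the chain with a long ramp and a hidden minimizer, while keeping (1) valid everywhere with its exact constant.

Trading the growth of a distance estimate against the decrease of the error goes back at least to DeVore and Temlyakov [5]. Richtárik and Qian [14] use a growing distance estimate to obtain an $O(K^{-1/3})$ upper bound for convex problems in general norms without bounded level sets. That exponent equals ours at $\mu=1$. Anchoring and vanishing regularization are classical devices for nonexpansive maps and convex problems [6, 1]. We are not aware of an earlier determination of the complexity of (1) in terms of the initial distance.

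## 3 General Setup

We now minimize $F=f+g$, and write $\xi(x)=F(x)-F(x^*)$.

### 3.1 Smoothness and separability

Fix a family $\mathcal S$ of admissible blocks. For a matrix $A$, we call $f$ *$A$-smooth on blocks* if
$$f(x+u)\le f(x)+\langle\nabla f(x),u\rangle+\tfrac12u^\top Au$$
for all $x$ and all $u$ supported on some $S\in\mathcal S$.

**Assumption 2.** The function $f$ is differentiable, and $g(x)=\sum_ig_i(x_i)$ is proper, closed and convex. The function $F$ has a minimizer $x^*$, and $x^0\in\operatorname{dom}g$. The symmetric matrix $M$ and the number $L>0$ satisfy $M_S\succeq LI$ for all $S\in\mathcal S$.

The basic case is $M=LI$.

### 3.2 Algorithm

Define the model
$$U(x,v,u)=\langle v,u\rangle+\tfrac12u^\top Mu+g(x+u)-g(x).$$

**Algorithm 1 (anchored arbitrary-block descent).** Given $x^0$ and weights $\sigma_1\ge\dots\ge\sigma_K\ge0$, repeat for $k=1,\dots,K$:

1. Let $v^k=\nabla f(x^{k-1})+\sigma_k(x^{k-1}-x^0)$, and select $S_k\in\mathcal S$.
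2. Let $u^k$ minimize $U(x^{k-1},v^k,u)$ over $u$ supported on $S_k$.
3. Set $x^k=x^{k-1}+u^k$.

For $\sigma_k\equiv0$ this is the method of [4]. The update uses only the entries of $v^k$ in $S_k$, so the anchor adds $O(|S_k|)$ operations to it.

### 3.3 Proportion function

Let
$$D_S(x,v)=-\min_{\operatorname{supp}u\subseteq S}U(x,v,u),$$
$$\lambda(x,v)=-L\min_{u\in\mathbb R^n}\Big\{\langle v,u\rangle+\tfrac L2\|u\|^2+g(x+u)-g(x)\Big\}.$$
The ratio $D_S/\lambda$ is the proportion function of [4], and it is at most $1/L$. Write $D_k=D_{S_k}(x^{k-1},v^k)$. Let $\mathbf E_k$ denote expectation given the history before $S_k$ is selected.

**Definition 3.** A block rule has *proportion* $c\in(0,1/L]$ if $\mathbf E_kD_k\ge c\,\lambda(x^{k-1},v^k)$ for all $k$.

The values of $c$ found in [4] hold for any vector $v$. A *greedy* rule maximizes $D_S$ over $\mathcal S$, so it inherits the proportion of every sampling on $\mathcal S$.

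- If $M=LI$, separability gives $\lambda=\sum_i\lambda_i$ and $D_S=\frac1L\sum_{i\in S}\lambda_i$, with $\lambda_i\ge0$. So uniform and greedy blocks of size $\tau$ have $c=\tau/(nL)$.
- If $g=0$, then $\lambda=\frac12\|v\|^2$ and $D_S=\frac12v^\top M_{[S]}^{-1}v$. So a fixed sampling has $c=\lambda_{\min}(\mathbf E[M_{[S]}^{-1}])$. In particular, drawing coordinate $i$ with probability proportional to $M_{ii}$ gives $c=1/\operatorname{tr}M$.

### 3.4 Weakly PL composite functions

**Definition 4.** $F$ is *weakly PL with parameter $\mu$* if for each $x\in\operatorname{dom}g$ there is $u$ with
$$\|u\|\le\|x-x^*\|,\qquad \langle\nabla f(x),u\rangle+g(x+u)-g(x)\le-\sqrt\mu\,\xi(x).$$

For $g=0$ this is exactly (1). For convex $f$ it holds with $\mu=1$ and $u=x^*-x$. The decrease of the linearized objective over a ball is a standard criticality measure in trust-region methods [3].

The composite condition of [4] is different. It asks that $\lambda(x,\nabla f(x))/\xi(x)^2$ be bounded away from zero on the level set, which builds in the uniformity that we wish to drop. It also permits nonconvex $g$, which we do not treat.

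### 3.5 Generic descent lemma

**Lemma 5.** *Let Assumption 2 hold, let $F$ be weakly PL, and let the rule have proportion $c$. Suppose $f+\frac{\sigma_k}2\|\cdot-x^0\|^2$ is $M$-smooth on blocks. Put $x=x^{k-1}$, $d=\|x-x^0\|$ and $\rho=\|x-x^*\|$. Then*
$$\xi(x^k)+\tfrac{\sigma_k}2\|x^k-x^0\|^2\le\xi(x)+\tfrac{\sigma_k}2d^2-D_k,\qquad D_k\ge\tfrac L2\|u^k\|^2, \tag{3}$$
*and for every $\zeta\in[0,cL]$,*
$$\mathbf E_kD_k\ \ge\ \zeta\big(a\xi(x)-\sigma_kd\rho\big)-\frac{\zeta^2}{2c}\rho^2. \tag{4}$$

*Proof.* The first part of (3) is the smoothness inequality. The second holds because the model is $L$-strongly convex on the block and vanishes at $0$.

For (4), take $u$ from Definition 4 and let $t=\zeta/(cL)\in[0,1]$. Insert $tu$ into the minimum defining $\lambda$. Convexity of $g$ gives
$$\lambda(x,v^k)\ge Lt\big(a\xi(x)-\sigma_kd\rho\big)-\tfrac12L^2t^2\rho^2.$$
Multiply by $c$. ∎

## 4 Weakly Polyak-Łojasiewicz Functions

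In Theorems 6 and 7, Assumption 2 holds, $F$ is weakly PL with parameter $\mu=a^2\in(0,4]$, and the rule has proportion $c$.

### 4.1 Convergence

**Theorem 6.** *Let $f$ be $\frac12M$-smooth on blocks, and run Algorithm 1 with*
$$\sigma_k=\min\Big\{\frac L2,\ \frac{2K}{ck^2}\Big\}.$$
*Then*
$$\mathbf E\,\xi(x^K)\le\Delta\left(\frac{300}{cK}\max\Big\{\frac1L,\ \frac{4r^2}{a\Delta}\Big\}\right)^{a/(a+2)}. \tag{5}$$
*If the radius $R$ in (2) is finite, the same run also satisfies*
$$\mathbf E\,\xi(x^K)\le\frac{210R^2}{\mu cK}+\Delta\Big(\frac8{acLK}\Big)^3. \tag{6}$$

*Proof.* See Appendix A.1. ∎

### 4.2 Applications of Theorem 6

By (5), we have $\mathbf E\,\xi(x^K)\le\epsilon$ as soon as
$$K\ \ge\ \frac{300}{c\,\epsilon}\max\Big\{\frac\Delta L,\ \frac{4r^2}{\sqrt\mu}\Big\}\Big(\frac\Delta\epsilon\Big)^{2/\sqrt\mu}. \tag{7}$$
Let $f$ be $A$-smooth on blocks, with $A\succ0$, and let $L_\tau=\max_{|S|=\tau}\lambda_{\max}(A_S)$. The following cases cover every rule tabulated in [4].

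**Proximal gradient descent.** Take $M=LI$ with $L=2\lambda_{\max}(A)$. Then $1/c=2\lambda_{\max}(A)$.

**Uniform or greedy proximal coordinates and minibatches.** Take $M=LI$ with $L=2L_\tau$. Then $1/c=2nL_\tau/\tau$.

**Importance sampling or greedy coordinates, $g=0$.** Take $M=2A$ and $L=2\min_iA_{ii}$. Then $1/c=2\operatorname{tr}A$.

**Uniform or greedy minibatches, $g=0$.** Take $M=2A$ and $L=2\min_{|S|=\tau}\lambda_{\min}(A_S)$. Then $1/c=2/\lambda_{\min}(\mathbf E[A_{[S]}^{-1}])$, with $S$ uniform.

Theorem 1 shows that the general bound (7) can be improved by at most an absolute factor. Its hard functions have dimension growing with $1/\epsilon$. We do not claim optimality in a fixed dimension, or optimality of the factor $1/c$ for each individual rule.

### 4.3 Convergence without the anchor

**Theorem 7.** *Let $f$ be $M$-smooth on blocks, and let $\sigma_k\equiv0$. Suppose that, given the history, each coordinate lies in $S_k$ with probability at most $p\le1$. Put $q=\min\{1,\sqrt{cL/p}\}$. Then*
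$$\mathbf E\,\xi(x^K)\le\Big(\Delta+\frac{qLr^2}{16}\Big)\Big(1+\frac{pqK}4\Big)^{-aq/(4+aq)}.$$

*Proof.* See Appendix A.2. ∎

One may always take $p=1$. For $M=LI$, uniform blocks of size $\tau$ have $p=\tau/n$ and $q=1$, while greedy blocks have $p=1$ and $q=\sqrt{\tau/n}$. The next theorem shows that this loss really occurs.

**Theorem 8.** *Let $n\ge2\tau+2$ and $\alpha=\sqrt{\mu\tau/(n-\tau-2)}$. There is a $2500$-smooth $f:\mathbb R^n\to\mathbb R$ satisfying (1), with $\xi(0)=1$ and $\|x^*\|=3$, that has the following property. Run Algorithm 1 from $0$ with $g=0$, $\sigma_k\equiv0$, $M=LI$, $L\ge2500$, and greedy blocks of size $\tau$. Then*
$$\xi(x^K)\ge(1+K)^{-\alpha/(\alpha+2)}\qquad\text{for all }K.$$

*Proof.* See Appendix A.4. ∎

On this function the original greedy method needs at least $\epsilon^{-1-2/\alpha}-1$ iterations. The anchored greedy method needs $O\big((n/\tau)\,\epsilon^{-1-2/\sqrt\mu}\big)$ for fixed $\mu$.

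## Appendix A. Proofs

### A.1 Proof of Theorem 6

Let $V_0=\xi(x^0)$ and $V_k=\xi(x^k)+\frac{\sigma_k}2\|x^k-x^0\|^2$. Lemma 5 applies because $\sigma_k\le L/2$ and $M_S\succeq LI$. Since $\sigma_k$ is nonincreasing, (3) gives
$$\xi(x^k)\le V_k\le V_{k-1}\le\xi(x^0)\le\Delta.$$
In the notation of Lemma 5, for $\zeta\in[0,cL]$,
$$\mathbf E_kV_k\le(1-a\zeta)\xi(x)+\frac{\sigma_k}2d^2+\zeta\sigma_kd\rho+\frac{\zeta^2}{2c}\rho^2. \tag{8}$$

**Proof of (5).** Put
$$\beta=\frac a{a+2}\le\frac12,\qquad Q=2\max\Big\{\frac1L,\frac{4r^2}{a\Delta}\Big\}\ge\frac{2r^2}{\beta\Delta}.$$
It suffices to show $\mathbf EV_K\le\Delta(150Q/(cK))^\beta$. This is trivial unless $K>150Q/c$, which we assume.

Let $J=\lceil\sqrt{2KQ/c}\rceil$. Since $Q/c\ge2$, the square root exceeds $34$. Hence
$$J+1\le1.06\sqrt{2KQ/c}<K.$$
From $J^2\ge2JQ/c$ we get $1/J\le cL$. For $k\ge J$ we have $\sigma_k=2K/(ck^2)\le1/Q$.

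For $J<k\le K$, choose
$$\delta_k=\sqrt{J/k},\qquad \zeta_k=\frac1{a+2}\Big(\frac{2-\delta_k}k-\frac1K\Big)\in\Big[0,\frac1k\Big].$$
Then $\zeta_k\le cL$ and $\zeta_k^2/c\le\sigma_k/(2K)$. From $\rho\le d+r$ we get
$$2d\rho\le(2+\delta_k)d^2+r^2/\delta_k,\qquad \rho^2\le2d^2+2r^2.$$
The last three terms of (8) therefore sum to at most
$$\frac{\sigma_k}2\Big(1+2\zeta_k+\frac{\delta_k}k+\frac1K\Big)d^2+\frac{\sigma_k}2\Big(\frac1{\sqrt{Jk}}+\frac1K\Big)r^2.$$
By the choice of $\zeta_k$, the first bracket equals $1+2/k-a\zeta_k\le e^{2/k-a\zeta_k}$. Also $\sigma_k=(1-1/k)^2\sigma_{k-1}\le e^{-2/k}\sigma_{k-1}$ and $\sqrt{Jk}\le K$. Thus
$$\mathbf EV_k\le e^{-a\zeta_k}\,\mathbf EV_{k-1}+\frac{\sigma_kr^2}{\sqrt{Jk}}.$$

Let $W_k=\exp(a\sum_{j=J+1}^k\zeta_j)$. Since $a\zeta_j\le2\beta/j\le1/j$, we have $W_k\le k/J$. Multiply the recursion by $W_k$ and sum. Using $\sigma_k=\sigma_JJ^2/k^2$ and $\sqrt J\sum_{k>J}k^{-3/2}\le2$, we obtain
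$$W_K\,\mathbf EV_K\le\Delta+2\sigma_Jr^2\le(1+\beta)\Delta\le e^\beta\Delta.$$
The same series bound gives $\sum_{k>J}\delta_k/k\le2$, so
$$\log W_K\ge\beta\Big(2\log\frac{K+1}{J+1}-3\Big).$$
Consequently
$$\mathbf EV_K\le\Delta\Big(\frac{e^4(J+1)^2}{K^2}\Big)^\beta\le\Delta\Big(\frac{150Q}{cK}\Big)^\beta.$$

**Proof of (6).** The iterates stay in the level set, so $\rho\le R$ and $d\le2R$. Now let $J=\lceil6/(acL)\rceil$, so that $3\le J\le8/(acL)$. The claim is trivial if $K\le J$.

For $J<k\le K$, use (8) with $\zeta=3/(ak)\le cL$. Since $\sigma_k\le2K/(ck^2)$ and $a\le2$,
$$\begin{aligned}\mathbf E_kV_k&\le\Big(1-\frac3k\Big)V_{k-1}+\Big(6+\frac6a\Big)\frac{\sigma_kR^2}k+\frac{9R^2}{2\mu ck^2}\\&\le\Big(1-\frac3k\Big)V_{k-1}+\frac{77KR^2}{\mu ck^3}.\end{aligned}$$
Multiplying by $k(k-1)(k-2)$ and summing gives
$$\mathbf EV_K\le\Big(\frac JK\Big)^3\Delta+\frac{77KR^2}{\mu c(K-1)(K-2)}.$$
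Finally, $K^2/((K-1)(K-2))\le8/3$ for $K\ge4$. ∎

### A.2 Proof of Theorem 7

Let $\kappa=4+aq$ and $X_k=8/q+p\kappa k$, and define
$$V_k=\xi(x^k)+\frac L{2X_k}\|x^k-x^*\|^2.$$
Fix $k$. Write $Y=X_k$, $S=S_k$, $x=x^{k-1}$, $z=x-x^*$ and $\rho=\|z\|$. The Cauchy-Schwarz inequality, applied on the coordinates in $S$, gives
$$\frac{\|z+u^k\|^2}Y\le\frac{\rho^2-\|z_S\|^2}Y+\frac{\|z_S\|^2}{Y-2}+\frac{\|u^k\|^2}2.$$
By (3) and $\mathbf E_k\|z_S\|^2\le p\rho^2$,
$$\mathbf E_kV_k\le\xi(x)-\frac12\mathbf E_kD_k+\frac{L\rho^2}2\Big(\frac1Y+\frac{2p}{Y(Y-2)}\Big).$$
Apply (4) with $\zeta=2pq/(Y+2)\le pq^2\le cL$. Using $pq^2/c\le L$, we get
$$\mathbf E_kV_k\le\Big(1-\frac{apq}{Y+2}\Big)\xi(x)+\frac{L\rho^2}2\Big(\frac1Y+\frac{2p}{Y(Y-2)}+\frac{2p}{(Y+2)^2}\Big).$$

The inequality $\frac1{Y(Y-2)}+\frac1{(Y+2)^2}\le\frac2{Y^2}$ is equivalent to $Y^2\ge6Y+8$, which holds since $Y\ge8$. So the last bracket is at most
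$$\frac1Y\Big(1+\frac{4p}Y\Big)=\frac1{X_{k-1}}\Big(1-\frac{p\kappa}Y\Big)\Big(1+\frac{4p}Y\Big)\le\frac1{X_{k-1}}\Big(1-\frac{apq}{Y+2}\Big).$$
Hence $\mathbf E_kV_k\le\big(1-\frac{apq}{X_k+2}\big)V_{k-1}$. Since $X_1+2\le16/q$ and $\kappa\ge4$,
$$\sum_{k=1}^K\frac{p\kappa}{X_k+2}\ge\log\Big(1+\frac{p\kappa K}{X_1+2}\Big)\ge\log\Big(1+\frac{pqK}4\Big).$$
The result follows from $1-t\le e^{-t}$ and $V_0\le\Delta+qLr^2/16$. ∎

### A.3 Proof of Theorem 1

**Upper bound.** Apply (7) with full blocks, $M=LI$, $L=2\ell$ and $c=1/L$. The second term of the maximum is the larger one, so $K=\lceil2400\,\mathcal C\rceil$ suffices. Counting the output, this uses $K+1\le2401\,\mathcal C$ queries.

**The hard functions.** We use the lemmas and notation of Appendix B. Let $N$ be an integer with $1\le N\le10^{-10}\mathcal C$, and set
$$T=\Big\lceil\frac{8N}a\Big\rceil,\qquad \delta=\frac{(1+a/2)\epsilon}T,\qquad \bar\Delta=\frac\Delta\delta,\qquad b^2=\frac{\ell r^2}{4050\,\delta}.$$
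The hypotheses give $T\le\bar\Delta\le b^2$. Using $(1+a/2)^{2/a}\le e$ and $aT\le10N$, we also get
$$b^2\Big(\frac{\bar\Delta}T\Big)^{2/a}\ge\frac{aT\,\mathcal C}{8100\,e}\ge\frac{10^9(aT)^2}{8100\,e}\ge(80aT)^2.$$

Draw $\theta_0,\dots,\theta_T$ independently and uniformly from the standard basis of $\mathbb R^m$, where $m\ge100N(T+1)/a$. Let $G(s,w)$ be the function of Lemma 11, built from $\theta_1,\dots,\theta_T$. Apply Lemma 9 to $G$ with $\ell_0=45$ and direction $\theta_0$.

This gives a $450$-smooth function $f(s,w,y)\ge0$ with $f(0)\le\bar\Delta$. It satisfies (1) with respect to a zero of norm $3b$. The rescaled function $\delta f(3bx/r)$ is $\ell$-smooth and belongs to the class of Section 2.2. We may therefore study queries to $f$.

**What the queries reveal.** Say that $(s,w,y)$ *touches* $\theta_i$, for $i\ge1$, if $\|w_i-\theta_i\|\le2/3$. Say that it touches $\theta_0$ if $\|y/(3b)-\theta_0\|\le2/3$. Distinct basis vectors are more than $4/3$ apart. So a point independent of $\theta_i$ touches it with probability at most $1/m$.

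Let $G_k$ be $G$ with $\Psi_i$ replaced by $0$ for all $i\ge k$. Then $G_k$ depends only on $\theta_1,\dots,\theta_k$, and $G_k\ge T-k$. If a point touches none of $\theta_0,\theta_k,\dots,\theta_T$, then $f=G_k$ in a neighborhood of that point.

Fix the random seed of the method. Consider an auxiliary run in which query $k$ is answered using $G_k$, extending the method arbitrarily to inconsistent answers. In this run, query $k$ depends only on $\theta_1,\dots,\theta_{k-1}$. By a union bound, with probability at least $1-N(T+1)/m\ge1-a/100$, no query $k\le N$ touches any of $\theta_0,\theta_k,\dots,\theta_T$.

On this event the true run agrees with the auxiliary run, by induction on $k$. After rescaling, every query then has gap at least
$$\delta(T-N)\ge(1+a/2)(1-a/8)\,\epsilon\ge(1+a/4)\,\epsilon.$$
The gap of the output, averaged over the seed and the $\theta_i$, is thus at least $(1-a/100)(1+a/4)\epsilon>\epsilon$. So some fixed choice of the $\theta_i$ has expected gap above $\epsilon$. ∎

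### A.4 Proof of Theorem 8

We use $\phi$, $\varrho=\varrho(s)$ and $\eta=\eta_\alpha(s)$ from Appendix B, noting that $\alpha\le a\le2$. Define
$$\Gamma(s,t)=2\eta\,\phi(u)+36\,t_-^2,\qquad u=\frac12+\frac{at}{4\varrho}.$$

**Smoothness.** The derivatives of $\phi$ at $u$ vanish unless $a|t|\le2\varrho$. In that region, $\|\nabla u\|\le1/\varrho$ and $\|\nabla^2u\|\le2/\varrho^2$. By (9), $\eta\le4\varrho^2$, $|\eta'|\le8\varrho$ and $|\eta''|\le24$. The product rule gives
$$\|\nabla^2\Gamma\|\le2(24+32+32)+72<250.$$

**Gradient inequality.** We claim that $|\partial_t\Gamma|\sqrt{\varrho^2+t^2}\ge a\Gamma$. Note that
$$|\partial_t\Gamma|=\frac{a\eta}{2\varrho}|\phi'(u)|+72\,t_-.$$
For $t\ge0$, the claim follows from $|\phi'|\ge4\phi$ on $[\frac12,\infty)$. For $t<0$, put $\nu=|t|/\varrho$. Then
$$|\partial_t\Gamma|\sqrt{\varrho^2+t^2}-a\Gamma\ \ge\ 72\varrho^2\nu\big(\sqrt{1+\nu^2}-\nu\big)-a\eta\big(2\phi(u)-\tfrac12|\phi'(u)|\big).$$
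The first term is at least $72\varrho^2\nu/(1+2\nu)\ge24\varrho^2\min\{1,\nu\}$. The function $2\phi-\frac12|\phi'|$ is $6$-Lipschitz, is at most $2$, and vanishes at $\frac12$. Since $|u-\frac12|\le\nu/2$ and $a\eta\le8\varrho^2$, the subtracted term is at most $24\varrho^2\min\{1,\nu\}$. This proves the claim.

**The function.** Let $n'=n-\tau-1$. For $z\in\mathbb R^{n-1}$, set
$$s=\frac1{\sqrt\tau}\sum_{i\le\tau}z_i,\qquad t=\frac1{\sqrt{n'}}\sum_{i>\tau}z_i,\qquad G(z)=\Gamma(s,t).$$
The two linear forms are orthonormal. Hence $G$ is $250$-smooth, $G(0)=1$, and (10) holds with $b=1$. Lemma 9 with $m=1$ gives the required $f(z,y)$, which equals $G(z)$ for $|y|<1$.

**The iterates.** At a point with $t=y=0$, the first $\tau$ partial derivatives of $f$ equal $-a\eta/(\varrho\sqrt{n'-1})$. The next $n'$ equal $-a\eta/(\varrho\sqrt{n'})$, and the last is $0$. The greedy rule therefore always selects the first $\tau$ coordinates. So $t=y=0$ throughout, and
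$$s_{k+1}=s_k+\frac{\alpha\,\eta_\alpha(s_k)}{L\,\varrho(s_k)}.$$

Let $Z_k=s_k+\varrho(s_k)\ge1$, so that $Z_0=1$ and $\xi(x^k)=Z_k^{-\alpha}$. The map $s\mapsto s+\varrho(s)$ is $2$-Lipschitz, and $\varrho(s_k)\ge Z_k/2$. Since $4\alpha/L\le0.1$,
$$Z_{k+1}\le Z_k\big(1+0.1\,Z_k^{-\alpha-2}\big).$$
As $(1+h)^4\le1+5h$ on $[0,0.1]$, we get $Z_{k+1}^{\alpha+2}\le Z_k^{\alpha+2}+\frac12$. Thus $Z_K^{\alpha+2}\le1+K$. ∎

## Appendix B. Technical Lemmas

Hessian bounds below hold almost everywhere. This suffices because the gradients concerned are locally Lipschitz. We use the standard inequality $\|\nabla G\|^2\le2\ell_0G$ for a nonnegative $\ell_0$-smooth function $G$.

Define the step function
$$\phi(t)=\begin{cases}1,&t\le0,\\1-2t^2,&0\le t\le\frac12,\\2(1-t)^2,&\frac12\le t\le1,\\0,&t\ge1.\end{cases}$$
It satisfies $|\phi'|\le2$ and $|\phi''|\le4$. We use two radial bumps on $\mathbb R^m$.

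- $\Psi(y)=\phi(3\|y\|-1)$ is $6$-Lipschitz and $36$-smooth. It equals $1$ for $\|y\|\le\frac13$ and $0$ for $\|y\|\ge\frac23$.
- $\Phi(y)=\phi(\|y\|/4)$ is $\frac12$-Lipschitz and $\frac14$-smooth. For $\|y\|\le4$, its gradient has norm $\frac14\min\{\|y\|,4-\|y\|\}$.

For $\alpha\in(0,2]$, let $\varrho(s)=\sqrt{1+s^2}$ and $\eta_\alpha(s)=(s+\varrho(s))^{-\alpha}$. Direct computation gives
$$\eta_\alpha'=-\frac{\alpha\eta_\alpha}\varrho,\qquad(2\varrho)^{-\alpha}\le\eta_\alpha\le4\varrho^2,\qquad|\eta_\alpha''|\le\frac{6\eta_\alpha}{\varrho^2}\le24. \tag{9}$$

### B.1 Hiding a minimizer

The first lemma places a minimizer near the origin, changing the function only when a new variable lies in a fixed ball.

**Lemma 9.** *Let $G\ge0$ be $\ell_0$-smooth and let $b>0$. Suppose that $G(0)\le\ell_0b^2/8$ and*
$$\|\nabla G(z)\|\sqrt{b^2+\|z\|^2}\ge aG(z)\qquad\text{for all }z. \tag{10}$$
*Let $\theta\in\mathbb R^m$ be a unit vector. Then there is a $10\ell_0$-smooth function $f(z,y)\ge0$ that vanishes at $x^*=(0,3b\theta)$, satisfies (1), and equals $G(z)$ whenever $\|y-3b\theta\|\ge2b$.*

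*Proof.* Let $B(y)=\frac{\ell_0b^2}4\Psi(\frac y{3b}-\theta)$, which is nonnegative and $\ell_0$-smooth. Define
$$f=\frac{(G-B)^2}G\quad\text{on }\Omega=\{G(z)>B(y)\},\qquad f=0\quad\text{elsewhere}.$$
This function is continuous, because $0\le f\le G-B$ on $\Omega$. It vanishes at $x^*$, and it equals $G$ where $B=0$.

*Smoothness.* On $\Omega$, put $t=B/G\in[0,1)$ and $h=(t\nabla G,-\nabla B)$. Then
$$\nabla f=(1-t)\big((1+t)\nabla G,\,-2\nabla B\big),$$
$$\nabla^2f=\operatorname{diag}\big((1-t^2)\nabla^2G,\,-2(1-t)\nabla^2B\big)+\frac2Ghh^\top.$$
Since $\|h\|^2\le4\ell_0G$, we have $\|\nabla^2f\|\le10\ell_0$. Similarly, $\|\nabla f\|^2\le16\ell_0f$.

The latter bound makes $\sqrt f$ Lipschitz. So $f$ is differentiable with zero gradient outside $\Omega$, and $\nabla f$ is continuous. Splitting any segment at its first and last points outside $\Omega$ shows that $\nabla f$ is $10\ell_0$-Lipschitz.

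*Inequality (1).* Only points of $\Omega$ matter. There, (10) gives
$$\frac{\|\nabla f\|}f\ge\frac{G+B}{G-B}\cdot\frac{\|\nabla G\|}G\ge\frac{G+B}{G-B}\cdot\frac a{\sqrt{b^2+\|z\|^2}}.$$
If $\|y-3b\theta\|\ge b$, then $\|x-x^*\|^2\ge b^2+\|z\|^2$, and (1) follows.

Otherwise $B=\ell_0b^2/4\ge2G(0)$. Smoothness and nonnegativity give $G(z)\le2G(0)+\ell_0\|z\|^2$, so $0<G-B\le\ell_0\|z\|^2$. Hence
$$\Big(\frac{G+B}{G-B}\Big)^2\ge1+\frac{4B}{G-B}\ge1+\frac{b^2}{\|z\|^2}.$$
Therefore $\|\nabla f\|\,\|z\|\ge af$, and (1) follows again. ∎

### B.2 A chain

Fix unit vectors $\theta_1,\dots,\theta_T\in\mathbb R^m$. For $w=(w_1,\dots,w_T)\in(\mathbb R^m)^T$, write $\Psi_i=\Psi(w_i-\theta_i)$ and $\Phi_i=\Phi(w_i-\theta_i)$, with $\Psi_0=1$ and $\Phi_{T+1}=0$. Define
$$H=d^2+h,\qquad d^2=\sum_{i=1}^T(\|w_i\|-1)_+^2,\qquad h=\sum_{i=1}^T(1-\Psi_{i-1}\Phi_i)\in[0,T].$$

**Lemma 10.** *The function $H\ge0$ is $45$-smooth, $H(0)\le T$, and*
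$$\|\nabla H\|\,\|w\|\ge a(H-T),\qquad\|\nabla H\|\sqrt{(17aT)^2+\|w\|^2}\ge aH. \tag{11}$$

*Proof.* Clearly $H(0)=h(0)\le T$. The term $d^2$ is a squared distance to a convex set, so it is $2$-smooth. The second derivative of $\Psi_{i-1}\Phi_i$ in a direction $z$ has absolute value at most
$$36\|z_{i-1}\|^2+6\|z_{i-1}\|\|z_i\|+\tfrac14\|z_i\|^2,$$
where $z_0=0$. Summing over $i$ proves the smoothness claim.

Let $u_i$ be $w_i$ minus its projection onto the unit ball. Then
$$\nabla_iH=2u_i-\Psi_{i-1}\nabla\Phi_i-\Phi_{i+1}\nabla\Psi_i.$$
Both $-\nabla\Phi_i$ and $-\nabla\Psi_i$ are nonnegative multiples of $w_i-\theta_i$. Also $\langle u_i,w_i-\theta_i\rangle\ge0$, because $\theta_i$ lies in the unit ball. Hence
$$\|\nabla_iH\|^2\ge4\|u_i\|^2+\Psi_{i-1}^2\|\nabla\Phi_i\|^2. \tag{12}$$
In particular $\|\nabla H\|\ge2d$. As $d\le\|w\|$, we get $\|\nabla H\|\|w\|\ge2d^2\ge a(H-T)$.

Next we show that $\|\nabla H\|\ge h/(12T)$. Put $t_i=\|w_i-\theta_i\|$.

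- Suppose some $t_i>\frac13$, and take the first such $i$, so that $\Psi_{i-1}=1$. If $t_i\le3$, then $\|\nabla\Phi_i\|\ge\frac1{12}$. If $t_i>3$, then $\|u_i\|>1$. In both cases (12) gives $\|\nabla H\|\ge\frac1{12}\ge h/(12T)$.
- Otherwise $h=\sum_it_i^2/8$, and (12) gives $\|\nabla H\|\ge\max_it_i/4\ge h/T$.

Average the squares of the two lower bounds on $\|\nabla H\|$. With $\Lambda=17aT$, this gives
$$\|\nabla H\|^2(\Lambda^2+\|w\|^2)\ge\Big(\frac{h^2}{288T^2}+2d^2\Big)\Lambda^2+4d^4\ge a^2(h^2+2hd^2+d^4)=a^2H^2.\qquad∎$$

### B.3 Adding a ramp

The gradient of the chain can be too small for (10) near the origin. We add a one-dimensional ramp that supplies the missing slope until the distance is large enough for the chain to satisfy (10) on its own.

**Lemma 11.** *Suppose $T\le\bar\Delta\le b^2$ and $b(\bar\Delta/T)^{1/a}\ge80aT$. There is a function $P:\mathbb R\to[0,\infty)$, independent of the $\theta_i$, such that $G(s,w)=P(s)+H(w)$ is $45$-smooth, has $G(0)\le\bar\Delta$, and satisfies (10).*

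*Proof.* Let $\eta(s)=\bar\Delta\,\eta_a(s/b)$, $\omega=\sqrt{b^2+s^2}$ and $\gamma=aT/2\le T$. By (9), $|\eta'|\,\omega=a\eta$. Define
$$P(s)=\int_0^{(\eta(s)-T)_+}\min\{1,t/\gamma\}\,dt.$$
Then $P\le(\eta-T)_+$, so $G(0)\le\bar\Delta$. Where $T<\eta<T+\gamma$, we have $|\eta'|\le2aT/b$. Therefore
$$|P''|\le\frac{24\bar\Delta}{b^2}+\frac{4a^2T^2}{\gamma b^2}\le40.$$
Since $P$ and $H$ depend on separate variables, $G$ is $45$-smooth. It remains to check (10).

*Case $\eta\ge T+\gamma$.* Here $|P'|\,\omega=a\eta\ge a(P+T)$. By Cauchy-Schwarz and the first part of (11),
$$\|\nabla G\|\sqrt{\omega^2+\|w\|^2}\ge|P'|\,\omega+\|\nabla H\|\|w\|\ge aG.$$

*Case $\eta<T+\gamma$.* Here $\bar\Delta(2\omega/b)^{-a}\le\eta\le e^{a/2}T$, by (9). Hence
$$\omega\ge\frac b{2\sqrt e}\Big(\frac{\bar\Delta}T\Big)^{1/a}\ge\frac{40\,aT}{\sqrt e}\ge17\sqrt2\,aT.$$
With $t=(\eta-T)_+\le\eta$, we have $P=t^2/(2\gamma)$ and $|P'|\,\omega=at\eta/\gamma\ge2aP$. By Cauchy-Schwarz and the second part of (11),
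$$\|\nabla G\|\sqrt{\omega^2+\|w\|^2}\ge\frac{|P'|\,\omega}{\sqrt2}+\|\nabla H\|\sqrt{\frac{\omega^2}2+\|w\|^2}\ge aG.\qquad∎$$
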